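\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}[1]{\R^{m\times n}_{\le #1}}
\newcommand{\fx}[1]{\R^{m\times n}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PL}{\ensuremath{\textup{P\L}}}
\newcommand{\QG}{\ensuremath{\mathrm{QG}}}
\newcommand{\Xb}{\bar X}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
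\DeclareMathOperator{\proj}{proj}

\title{Quadratic growth suffices for joint global and local guarantees\\ in optimization over bounded-rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast local convergence is hard to secure on the variety of bounded-rank matrices, whose singular points may be minimizers.
\citet{RB} obtain it, together with global convergence, by lifting the problem to a desingularization.
Their theorem needs the minimizers to form a manifold of matrices of a single rank, with positive curvature in every feasible normal direction.
This rules out matrix completion with an overestimated rank.

We remove all structural assumptions on the set of minimizers.
We give a Newton-type method that accumulates only at stationary points and converges Q-quadratically under a Polyak--\L ojasiewicz inequality on the variety.
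With one random trial point per iteration, quadratic growth suffices, almost surely.
With restarts, either condition is needed only among matrices of rank at most $j$, for one unknown $j$ between the rank of the minimizer and the rank bound.
For noiseless matrix completion, this holds at almost every target, for every mask and every overestimate of the rank.
\end{abstract}

\section{Introduction}

Let $f\colon\R^{m\times n}\to\R$ be twice continuously differentiable and let $r<\min(m,n)$.
We consider
\begin{equation}\label{eq:P}\tag{P}
  \min_{X\in\bd r} f(X),\qquad\text{where}\qquad \bd r=\{X\in\R^{m\times n}:\rank X\le r\}.
\end{equation}
An algorithm for~\eqref{eq:P} should accumulate only at stationary points, and it should be fast near well-behaved minimizers.
Both goals are complicated by the matrices of rank less than $r$, where $\bd r$ is singular.

\citet{RB} reach both goals with the desingularization of \citet{KO}.
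This is the manifold $\mathcal M$ of pairs $(X,P)$, where $P$ is an orthogonal projector of rank $n-r$ and $XP=0$.
They give it the metric $\|\dot X\|^2+\alpha\|\dot P\|^2$ with $\alpha>0$.
The map $\varphi(X,P)=X$ is proper and onto $\bd r$, and they minimize $g=f\circ\varphi$.
Their local theorem is the following.

\begin{theorem}[{\citealp[Thm.~4.2]{RB}}]\label{th:RB}
Let $\Xb$ be a local minimizer of~\eqref{eq:P} of rank $s$, and assume this Morse--Bott type property:
\begin{itemize}
\item[\textup{(MB)}] Around $\Xb$, the local minimizers form a $\mathrm C^1$ manifold of matrices of rank $s$. For some $\mu>0$, we have $\ip{\dot X}{\nabla^2f(\Xb)[\dot X]}\ge\mu\|\dot X\|^2$ for all $\dot X$ that are tangent to $\bd r$ and normal to that manifold at $\Xb$.
\end{itemize}
Then the Polyak--\L ojasiewicz \textup{(\PL)} inequality $g-f(\Xb)\le C\|\nabla g\|^2$ holds around each point of $\varphi^{-1}(\Xb)$.
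\end{theorem}

If the Hessian is also locally Lipschitz, then regularized Newton methods on $\mathcal M$ converge quadratically.
However, (MB) is demanding in two ways.
\begin{enumerate}
\item The minimizers must form a smooth set of constant rank.\\
This cannot just be deleted from Theorem~\ref{th:RB}, because \PL{} forces the minimizers of $g$ to form a manifold \citep{RBfour}.
\item The cost must also grow in directions that raise the rank.\\
In matrix completion with $s<r$, editing an unobserved entry typically raises the rank at no cost. Thus (MB) fails, as \citet{RB} point out.
\end{enumerate}
We show that neither requirement is needed for joint global and quadratic convergence.
Since $g$ may then violate \PL{}, we work on the variety itself.

\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:growth} we compare (MB) with the \PL{} inequality on $\bd r$ and with quadratic growth (\QG) on $\bd r$.
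We have $\mathrm{(MB)}\Rightarrow\PL\Rightarrow\QG$, and both implications are strict.
\citet[\S6]{RB} ask whether \L ojasiewicz inequalities pass from the variety to $g$.
For the inequality of \citet{SU}, Example~\ref{ex:noloja} shows that in general they do not.
\item In Section~\ref{sec:algos} we define a descent method and a restarted version of it. They require no problem constants, and use the Hessian only through products with vectors.
\item In Section~\ref{sec:conv} we prove that both accumulate only at stationary points (Theorem~\ref{th:global}). Our main results are the local guarantees.
\begin{itemize}
\item Convergence is Q-quadratic under \PL{}. With random trial points, it is almost surely Q-quadratic under \QG{} alone (Theorem~\ref{th:local}). The set of minimizers may be singular and may mix ranks.
\item With restarts, these conditions are needed only on $\bd j$ for some $j$ with $\rank\Xb\le j\le r$ (Theorem~\ref{th:lower}).
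\end{itemize}
\item In Section~\ref{sec:completion} we apply this to matrix completion and sensing with an overestimated rank.
\end{itemize}

The main difficulty is that \QG{} on the variety does not pass to the fixed-rank manifold through $\Xb$.
On that manifold $\Xb$ may be a degenerate minimizer, where Newton's method alone is slow.
We show that a \PL{} inequality does survive there up to a fourth-order error (Lemma~\ref{lem:key}).
This is enough to turn any superpolynomial rate into a quadratic one (Proposition~\ref{prop:accel}).

\subsection{Related work}

\paragraph{Global convergence guarantees.}
Accumulation at stationary points is known for projected gradient descent \citep{TSP,OW}, for methods with rank reduction \citep{OGA}, and for second-order methods on lifts \citep{LKB}.
Our global theorem follows the argument for projected gradient descent, and we claim no novelty for that argument.

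\paragraph{Local convergence guarantees.}
For general costs and minimizers of non-maximal rank, Theorem~\ref{th:RB} is the closest result we know.
\citet{SU} use \L ojasiewicz inequalities on the variety, and their rates are at most linear.
\citet{LZ} prove quadratic convergence of a Gauss--Newton method with an overestimated rank, for least squares under restricted isometry.
For factorized formulations, \citet{DJL} obtain linear rates by preconditioning, and \citet{JO} show that rank deficiency can raise the \L ojasiewicz exponent to $3/4$.

Beyond low rank, \citet{BIM} alternate proximal gradient and Riemannian Newton steps, and our method has the same shape.
They need prox-regularity, which $\bd r$ lacks at its singular points, and a positive definite Riemannian Hessian.
\citet{BDFL} identify a stratum in nonlinear semidefinite programming and converge quadratically under second-order sufficiency and a constraint qualification.
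\citet{CD} converge superlinearly to non-isolated minimizers of sharp functions, given the optimal value and a semismoothness condition that is uniform along the minimizers.

\paragraph{Borrowed ideas.}
Truncating small singular values is common in rank-adaptive methods \citep{OGA}.
Identification by a threshold that vanishes more slowly than the error is in the spirit of \citet{FFK}.
Our analysis of conjugate gradients through polynomials and a split spectrum is inspired by \citet{RBtcg}.
The trial points are a form of random search \citep{SW}, and the restarts are a form of watchdog \citep{CPLP}.

\subsection{Conventions}

Matrix norms are Frobenius norms, and $E_{ab}$ is a matrix unit.
The matrices of rank $s$ form the manifold $\fx s$.
The restriction of $f$ to it is $f_s$, with Riemannian gradient $\nabla f_s$ and Hessian $\nabla^2f_s$.
We fix a measurable choice $\Pi_j$ of nearest point in $\bd j$, that is, a truncated SVD.
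The triangle inequality gives
\begin{equation}\label{eq:proj}
  \|\Pi_j(A)-X\|\le2\|A-X\|\qquad\text{for all }A\in\R^{m\times n},\ X\in\bd j.
\end{equation}
Let $Q$ and $Q'$ be the orthogonal projectors onto the column and row spaces of $X\in\bd j$.
By \citet[Thm.~3.2]{SU}, the tangent cone at $X$ is
\begin{equation}\label{eq:cone}
  \mathrm T_X\bd j=\big\{\dot X:\rank\big((I-Q)\dot X(I-Q')\big)\le j-\rank X\big\}.
\end{equation}
We set
\[
  \chi_j(X)=\max\big\{-\ip{\nabla f(X)}{\dot X}:\dot X\in\mathrm T_X\bd j,\ \|\dot X\|\le1\big\}.
\]
The point $X$ is \emph{stationary} for~\eqref{eq:P} if $\chi_r(X)=0$.
If $\rank X<r$, this means $\nabla f(X)=0$, since the cone then contains all matrices of rank one.

When a reference point $\Xb$ is fixed, we write $\delta(X)=f(X)-f(\Xb)$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
They never depend on the iteration counter or on the variable point.
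A nonnegative sequence \emph{decays rapidly} if it is $O(k^{-q})$ for every $q$.

\section{Growth conditions on the variety}\label{sec:growth}

This section introduces our assumptions, compares them with (MB), and derives two estimates that hold near minimizers.

\begin{definition}
Let $\Xb$ be a local minimizer of $f$ on $\bd j$, and let $\mathcal S_j=\{X\in\bd j:\delta(X)=0\}$.
We say that $\PL_j$ or $\QG_j$ holds at $\Xb$ if, for some $\mu>0$ and all $X\in\bd j$ near $\Xb$, respectively,
\[
  \chi_j(X)^2\ge2\mu\,\delta(X)\qquad\text{or}\qquad\delta(X)\ge\mu\dist(X,\mathcal S_j)^2.
\]
\end{definition}

The first condition is the \L ojasiewicz inequality of \citet{SU} with exponent $1/2$.

\subsection{Comparison with the Morse--Bott property}

The condition $\PL_r$ covers every cost that a statement like Theorem~\ref{th:RB} could cover, with any proper parameterization.

\begin{proposition}\label{prop:compare}
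\textup{(a)} Let $\Xb$ be a local minimizer of~\eqref{eq:P}, and let $\phi$ be a smooth proper map from a Riemannian manifold onto $\bd r$.
If $f\circ\phi$ satisfies \PL{} around each point of $\phi^{-1}(\Xb)$, then $\PL_r$ holds at $\Xb$.
In particular, \textup{(MB)} implies $\PL_r$.

\textup{(b)} $\PL_j$ implies $\QG_j$.
\end{proposition}
\begin{proof}
(a) The fiber is compact, so it has a neighborhood on which \PL{} holds with a single constant and $\mathrm D\phi$ is bounded.
By properness, this neighborhood contains $\phi^{-1}(X)$ for all $X$ near $\Xb$.
The image of $\mathrm D\phi(y)$ lies in the tangent cone at $\phi(y)$.
Hence $\|\nabla(f\circ\phi)(y)\|\le C\chi_r(\phi(y))$ there, and $\PL_r$ follows.

(b) This is a standard argument \citep[see][]{DIL}.
Fix $0<\gamma<\sqrt{\mu/2}$.
Let $Y$ minimize $\sqrt{\delta(\cdot)}+\gamma\|\cdot-X\|$ over a small fixed closed ball of $\bd j$ centered at $\Xb$.
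Then $\gamma\|Y-X\|\le\sqrt{\delta(X)}$, so $Y$ is interior when $X$ is close to $\Xb$.
If $\delta(Y)>0$, optimality gives $\chi_j(Y)\le2\gamma\sqrt{\delta(Y)}$, which contradicts $\PL_j$.
Thus $Y\in\mathcal S_j$.
\end{proof}

The converses fail, as the following examples show.

\begin{example}[$\PL_r$ with minimizers of mixed ranks]
Let $m=n=3$, $r=1$, $\Xb=0$ and $f(X)=\frac12(\|X\|^2-X_{11}^2)$.
Write $X=\sigma uv^\top\neq0$ with unit vectors $u,v$, and set $a=u_1^2$ and $b=v_1^2$.
Projecting $\nabla f(X)=X-X_{11}E_{11}$ onto the tangent space gives
\[
  \chi_1(X)^2=\sigma^2\big(1-ab-ab(1-a)(1-b)\big)\ge\tfrac34\sigma^2(1-ab)=\tfrac32f(X),
\]
because $(1-a)(1-b)\le(1-ab)^2$.
So $\PL_1$ holds.
The minimizers form the line $\R E_{11}$.
\citet[\S2.3]{RB} observe that its preimage in $\mathcal M$ is not a manifold, so $g$ does not satisfy \PL{} around $\varphi^{-1}(0)$.
\end{example}

\begin{example}[$\PL_r$ with no \L ojasiewicz inequality for $g$]\label{ex:noloja}
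Let $m=3$, $n=4$, $r=2$ and $\Xb=E_{11}$.
For a smooth $\psi$ with $\psi(0)=0$, let $f=\frac12h^2$ with $h(X)=X_{22}+X_{33}-\psi(X_{11}-1)$.
Given a feasible $X$, choose an orthogonal projector $Q$ of rank two with $QX=X$.
Its range contains a unit vector $u$ with $u_1=0$, and $\|u^\top\nabla h(X)\|=1$.
Thus $\chi_2(X)\ge\|Q\nabla f(X)\|\ge|h(X)|$, and $\PL_2$ holds.

Now take $X=(1+t)E_{11}$ and $P=\diag(0,1,1,0)$.
Tangent vectors to $\mathcal M$ satisfy $\dot XP+X\dot P=0$, so $\dot X_{22}=\dot X_{33}=0$.
Therefore $\|\nabla g\|\le|\psi(t)\psi'(t)|$, while $g=\frac12\psi(t)^2$.
With $\psi(t)=\exp(-1/t^2)$, the inequality $g^\theta\le C\|\nabla g\|$ fails near $(\Xb,P)$ for every $\theta<1$.
With $\psi(t)=t^N$, it fails for every $\theta<1-\frac1{2N}$.
\end{example}

\begin{example}[$\QG_r$ without $\PL_r$]\label{ex:qg}
Let $m=n=3$, $r=2$, $\Xb=E_{11}$ and
\[
  f(X)=\tfrac12\big\|X-\diag\big(X_{11},(X_{11}-1)^2,0\big)\big\|^2.
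\]
The diagonal matrix in this formula is in $\mathcal S_2$, so $\QG_2$ holds.
At $\diag(1+t,0,t^3)$ we have $f\ge t^4/2$ and $\chi_2^2=5t^6$, so $\PL_2$ fails.
Also, $\mathcal S_1=\{\Xb\}$ near $\Xb$ and $f((1+t)E_{11})=t^4/2$, so $\QG_1$ fails.
\end{example}

\subsection{Two estimates near minimizers}

We first bound the cost from above.
The bound is uniform, even though $\nabla f$ need not vanish at minimizers of rank $j$ and the curvature of $\fx j$ is unbounded.

\begin{lemma}\label{lem:upper}
If $\Xb$ is a local minimizer of $f$ on $\bd j$, there is $L>0$ such that $\delta(Y)\le L\|Y-X^*\|^2$ for all $Y\in\bd j$ and $X^*\in\mathcal S_j$ near $\Xb$.
\end{lemma}
\begin{proof}
Let $L$ be a Lipschitz constant of $\nabla f$ near $\Xb$, and let $Q$ project onto the column space of $X^*$.
All matrices $X^*+QA$ are feasible and $X^*$ is a local minimizer, so $Q\nabla f(X^*)=0$.
The reflection $J=2Q-I$ therefore fixes $X^*$ and negates $\nabla f(X^*)$.
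Add the Taylor bounds at $X^*$ for $Y$ and for $JY$.
The linear terms cancel, leaving $\delta(Y)+\delta(JY)\le L\|Y-X^*\|^2$.
Finally, $JY$ is feasible and near $\Xb$, so $\delta(JY)\ge0$.
\end{proof}

Example~\ref{ex:qg} shows that growth can be lost on the fixed-rank manifold through $\Xb$.
The next lemma identifies what remains.

\begin{lemma}\label{lem:key}
Let $\rank\Xb=s$. Suppose that either
\textup{(i)} $\nabla^2f$ is locally Lipschitz and $\QG_j$ holds at $\Xb$ for some $j\ge s$, or
\textup{(ii)} $f$ is $\mathrm C^4$ and $\Xb$ is a local minimizer of $f_s$.
Then
\begin{equation}\label{eq:key}
  0\le\delta(Y)\le C\big(\|\nabla f_s(Y)\|^2+\|Y-\Xb\|^4\big)\qquad\text{for all $Y\in\fx s$ near $\Xb$.}
\end{equation}
\end{lemma}
\begin{proof}
The case $s=0$ is trivial. In case (ii), set $j=s$.
Choose orthonormal bases in which $\Xb$ has an invertible $s\times s$ top left block $\Sigma$ and is zero elsewhere.
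The map
\[
  \Psi\colon x=\begin{bmatrix}x_{11}&x_{12}\\x_{21}&x_{22}\end{bmatrix}\mapsto
  \begin{bmatrix}\Sigma+x_{11}&x_{12}\\x_{21}&x_{22}+x_{21}(\Sigma+x_{11})^{-1}x_{12}\end{bmatrix}
\]
is a diffeomorphism near $0$, with $\Psi(0)=\Xb$ and $\rank\Psi(x)=s+\rank x_{22}$.
It identifies $\fx s$ locally with the subspace $\mathcal W=\{x_{22}=0\}$, and $\bd j$ with the cone $\mathcal K=\{\rank x_{22}\le j-s\}$.
Note that $\mathcal K=-\mathcal K=\mathcal K+\mathcal W$.

Let $F$ be the restriction of $\delta\circ\Psi$ to the linear span of $\mathcal K$.
Since $F\ge0$ on $\mathcal K$ near $0$, we have $\nabla F(0)=0$, and $H=\nabla^2F(0)$ satisfies $\ip z{Hz}\ge0$ on $\mathcal K$.
Also, $\nabla F(x)=Hx+O(\|x\|^2)$.
It suffices to show that
\begin{equation}\label{eq:keychart}
  F(w)\le C\big(\|\proj_{\mathcal W}\nabla F(w)\|+\|w\|^2\big)^2\qquad\text{for small }w\in\mathcal W.
\end{equation}

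(i) Suppose $y\in\mathcal W$ and $\proj_{\mathcal W}Hy=0$.
For all $z\in\mathcal K$ and $t\in\R$,
\[
  0\le\ip{y+tz}{H(y+tz)}=2t\ip z{Hy}+t^2\ip z{Hz}.
\]
So $Hy$ is orthogonal to $\mathcal K$, that is, $Hy=0$.
Thus $H$ and $\proj_{\mathcal W}H$ have the same kernel in $\mathcal W$, and $\|Hw\|\le C\|\proj_{\mathcal W}Hw\|$ for all $w\in\mathcal W$.
It follows that
\begin{equation}\label{eq:fullgrad}
  \|\nabla F(w)\|\le C\big(\|\proj_{\mathcal W}\nabla F(w)\|+\|w\|^2\big).
\end{equation}
Let $x^*$ be a zero of $F$ in $\mathcal K$ nearest to $w$, and let $d=\|x^*-w\|\le\|w\|$.
As $\Psi$ is bi-Lipschitz, $\QG_j$ gives $d^2\le CF(w)$.
Since $x^*-w\in\mathcal K$, we have $\ip{x^*-w}{H(x^*-w)}\ge0$.
Taylor's formula at $w$ then yields
\[
  0=F(x^*)\ge F(w)-\|\nabla F(w)\|\,d-C\|w\|d^2.
\]
For small $w$ we have $C\|w\|d^2\le F(w)/2$, so $F(w)\le C\|\nabla F(w)\|\sqrt{F(w)}$.
With~\eqref{eq:fullgrad}, this proves~\eqref{eq:keychart}.

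(ii) Here $\mathcal K=\mathcal W$.
Write $w=y+z$ with $y\in\ker H$ and $z\perp\ker H$.
On $\ker H$, the function $F$ is nonnegative with no quadratic term, so its cubic term vanishes too.
Thus $F(y)=O(\|y\|^4)$ and $\nabla F(y)=O(\|y\|^2)$, whence $F(w)\le C(\|y\|^4+\|z\|^2)$.
Conclude with $\|z\|\le C\|Hw\|\le C(\|\nabla F(w)\|+\|w\|^2)$.
\end{proof}

\section{Algorithms}\label{sec:algos}

We describe two kinds of steps and then combine them.
Throughout, $j\le r$ is a rank bound.

\subsection{Projected gradient steps}

The \emph{projected gradient point} of $X\in\bd j$ is $Z=\Pi_j(X-\eta\nabla f(X))$, with the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{eq:ls}
  f(Z)\le f(X)+\ip{\nabla f(X)}{Z-X}+\tfrac1{4\eta}\|Z-X\|^2.
\end{equation}
This point attains the minimum in
\[
  D_\eta(X)=-\min_{Y\in\bd j}\Big(\ip{\nabla f(X)}{Y-X}+\tfrac1{2\eta}\|Y-X\|^2\Big).
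\]
The quantity $D_\eta(X)$ is nondecreasing in $\eta$.
It equals $\frac\eta2\|\nabla f(X)\|^2-\frac1{2\eta}\dist(X-\eta\nabla f(X),\bd j)^2$, so it is continuous in $X$.

\begin{lemma}\label{lem:pg}
For each bounded subset of $\bd j$ there is $\bar\eta>0$ such that, for all $X$ in it,
\[
  f(X)-f(Z)\ge D_{\bar\eta}(X)+\tfrac14\|Z-X\|^2\qquad\text{and}\qquad D_{\bar\eta}(X)\ge\tfrac{\bar\eta}4\chi_j(X)^2.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:proj}, $X$ and all trial points lie in a fixed ball, where $\nabla f$ is $L$-Lipschitz for some $L$.
Then~\eqref{eq:ls} holds once $\eta\le1/(2L)$.
So the selected $\eta$ is at least $\bar\eta=\min(1,1/(4L))$, and~\eqref{eq:ls} gives the first claim.

For the second, we use linear subspaces of the variety, as in \citep{SU}.
Let $\dot X\in\mathrm T_X\bd j$ with $\|\dot X\|\le1$.
Let $Q'$ project onto the row space of $X$, and let $Q$ project onto the sum of the column spaces of $X$ and $\dot X(I-Q')$.
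Both have rank at most $j$ by~\eqref{eq:cone}.
The decomposition $\dot X=Q\dot X+(I-Q)\dot XQ'$ is orthogonal, so
\[
  \ip{\nabla f(X)}{\dot X}^2\le\|Q\nabla f(X)\|^2+\|\nabla f(X)Q'\|^2.
\]
The feasible points $X-\bar\eta Q\nabla f(X)$ and $X-\bar\eta\nabla f(X)Q'$ show that each term on the right is at most $2D_{\bar\eta}(X)/\bar\eta$.
\end{proof}

\subsection{Newton steps}

Let $H$ be self-adjoint on a space of dimension $N$, let $b$ be a vector, and let $\tau>0$.
We solve $H\xi=-b$ approximately, ignoring curvature below $\tau$.

If $b=0$, return $\xi=0$.
Otherwise, for $i=1,2,\dots$, let $H_i$ be the compression of $H$ to $\operatorname{span}(b,\dots,H^{i-1}b)$, as computed by the Lanczos process.
With $\theta_1,\dots,\theta_i$ the eigenvalues of $H_i$, define polynomials $q_i$ and $p_i$ by
\[
  q_i(x)=\prod_{l\,:\,\theta_l\ge\tau}(1-x/\theta_l)=1+xp_i(x).
\]
Stop at the first $i$ for which $\min_l\theta_l<\tau$ or $\|q_i(H)b\|\le\|b\|^2$, and return
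\[
  \xi=\mathrm{CG}(H,b,\tau)=p_i(H)b.
\]
While all $\theta_l$ are at least $\tau$, these are the usual conjugate gradient iterates.
The process stops with $i\le N$: once the Krylov space is invariant, either some $\theta_l$ is less than $\tau$ or $q_i(H)b=0$.

\begin{lemma}\label{lem:cg}
Suppose that $\|b\|\le1$ and that the spectrum of $H$ lies in $[-\varepsilon,\varepsilon]\cup[\lambda,\infty)$, where $N\varepsilon\le\tau\le\lambda/3$.
Write $v=v_0+v_1$ for the corresponding orthogonal decomposition of a vector $v$.
Then
\[
  \|b+H\xi\|\le\max\big(\|b\|^2,6\|b_0\|\big)\qquad\text{and}\qquad\|\xi\|\le7\|b\|/\lambda+3N\|b_0\|/\tau.
\]
\end{lemma}
\begin{proof}
Assume $b\ne0$, and let $v=b+H\xi=q_i(H)b$.
On $[-\varepsilon,\varepsilon]$ we have $|q_i|\le(1+1/N)^N\le3$ and $|q_i'|\le3N/\tau$, hence also $|p_i|\le3N/\tau$.
So $\|v_0\|\le3\|b_0\|$ and $\|\xi_0\|\le3N\|b_0\|/\tau$.

If $\|v\|>\|b\|^2$, then $H_i$ has an eigenvalue $\theta<\tau$.
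It has only one, by Cauchy interlacing, because the process did not stop earlier.
Thus $q_i$ has degree $i-1$, so $v=q_i(H_i)b$ and $H_iv=\theta v$.
Consequently
\[
  \lambda\|v_1\|^2-\varepsilon\|v_0\|^2\le\ip v{Hv}\le\tau\|v_0\|^2+\tau\|v_1\|^2.
\]
This gives $\|v_1\|\le\|v_0\|$, which proves the first bound.
The second follows from $\lambda\|\xi_1\|\le\|v_1-b_1\|\le7\|b\|$.
\end{proof}

\subsection{A descent method and its restarted version}

Algorithm~\ref{alg:main} prefers a Newton step at the numerical rank of the iterate.
It falls back on a projected gradient step or, optionally, on a random \emph{probe}.
The probes use
\[
  R_k=\exp(-1/u_k)\,G_k^{}\tilde G_k^\top,
\]
where $u_k$ is uniform on $(0,1)$, and $G_k\in\R^{m\times2j}$ and $\tilde G_k\in\R^{n\times2j}$ are standard Gaussian.
All draws are independent.

\begin{algorithm}[ht]\caption{Descent with rank bound $j$}\label{alg:main}
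\begin{algorithmic}[1]
\State \textbf{Input:} $X_0\in\bd j$.
\For{$k=0,1,2,\dots$}
\State Let $Z_k$ be the projected gradient point of $X_k$.
\State (Optional probe.) Let $W_k=\Pi_j(X_k+R_k)$. Replace $Z_k$ by $W_k$ if
\[f(W_k)\le\min\big(f(Z_k),\ f(X_k)-\|W_k-X_k\|^{5/2}\big).\]
\State Let $s_k$ count the singular values of $X_k$ that are at least $\tau_k=1/(k+1)$.
\State Let $Y_k=\Pi_{s_k}(X_k)$ and $N_k=\Pi_{s_k}\big(Y_k+\mathrm{CG}(\nabla^2f_{s_k}(Y_k),\nabla f_{s_k}(Y_k),\tau_k)\big)$.
\State Set $X_{k+1}=N_k$ if the following test holds, and $X_{k+1}=Z_k$ otherwise:
\[f(X_k)-f(N_k)\ge\tfrac12\big(f(X_k)-f(Z_k)\big)+\|N_k-X_k\|^3.\]
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\Delta_k=f(X_k)-f(X_{k+1})$.
By Lemma~\ref{lem:pg}, for $X_k$ in a given bounded set,
\begin{equation}\label{eq:decrease}
  \Delta_k\ge\tfrac12\big(f(X_k)-f(Z_k)\big)\ge\tfrac12D_{\bar\eta}(X_k)\ge\tfrac{\bar\eta}8\chi_j(X_k)^2.
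\end{equation}
The same lemma and the two acceptance tests show that, if $\Delta_k\le1$,
\begin{equation}\label{eq:steps}
  \|X_{k+1}-X_k\|\le\begin{cases}2\Delta_k^{1/3}&\text{always,}\\2\Delta_k^{2/5}&\text{if $N_k$ is rejected.}\end{cases}
\end{equation}

Algorithm~\ref{alg:restart} tries the rank bounds in increasing order.
It keeps a run for as long as that run meets the tolerances
\[
  \omega_k=\exp(-k^{1/4}).
\]
If some run is never abandoned, we take its iterates as \emph{the sequence} of Algorithm~\ref{alg:restart}.
Only finitely many iterations precede them.
Otherwise, the sequence is $(\hat X_\ell)$.

\begin{algorithm}[ht]\caption{Restarts over the rank bound}\label{alg:restart}
\begin{algorithmic}[1]
\State \textbf{Input:} $\hat X_0\in\bd r$.
\For{rounds $\ell=0,1,2,\dots$}
\For{$j=0,1,\dots,r$}
\State Run Algorithm~\ref{alg:main} with bound $j$ from $X_0=\Pi_j(\hat X_\ell)$.
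\State After computing each $X_{k+1}$, abandon the run unless
\[\|X_{k+1}-X_k\|\le\omega_k,\quad f(X_k)\le f(\hat X_\ell)+\omega_k,\quad\text{and, if $j<r$,}\quad\|\nabla f(X_k)\|\le\omega_k.\]
\EndFor
\State Let $\hat X_{\ell+1}$ be an iterate of least cost among all those of this round.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence guarantees}\label{sec:conv}

We state the three guarantees first and prove them in the subsections below.
In the statements, Algorithm~\ref{alg:main} is run with $j=r$.

\begin{theorem}[Global convergence]\label{th:global}
With or without probes, the sequences of Algorithms~\ref{alg:main} and~\ref{alg:restart} accumulate only at stationary points of~\eqref{eq:P}.
They have an accumulation point if the initial sublevel set of $f$ in $\bd r$ is compact.
\end{theorem}

The next theorem assumes nothing about the smoothness of the set of minimizers, or about their ranks.
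By Proposition~\ref{prop:compare}, its deterministic part already covers (MB).

\begin{theorem}[Local convergence]\label{th:local}
Suppose $\nabla^2f$ is locally Lipschitz, and let $(X_k)$ be the sequence of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[\textup{(a)}] With or without probes, if $(X_k)$ accumulates at a local minimizer $\Xb$ of~\eqref{eq:P} where $\PL_r$ holds, then $X_k\to\Xb$ and, for some $C$ and all large $k$,
\[
  \|X_{k+1}-\Xb\|\le C\|X_k-\Xb\|^2.
\]
\item[\textup{(b)}] With probes, almost surely, the same implication holds with $\QG_r$ in place of $\PL_r$.
\end{enumerate}
\end{theorem}

With restarts, growth is needed only up to some rank $j$, which the algorithm does not know.
For $j=\rank\Xb$, the condition involves only the fixed-rank manifold through $\Xb$.

\begin{theorem}[Local convergence with growth at a lower rank]\label{th:lower}
For the sequence of Algorithm~\ref{alg:restart}, both parts of Theorem~\ref{th:local} hold with $\PL_r$ and $\QG_r$ weakened to $\PL_j$ and $\QG_j$ for some $j\in\{\rank\Xb,\dots,r\}$.
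\end{theorem}

\begin{remark}
These rates are asymptotic: the constant $C$ and the start of the quadratic phase depend on the limit.
Our lower bound on the success probability of a probe deteriorates quickly with the dimension, so part (b) gives no useful complexity bound.
Also, Theorem~\ref{th:RB} serves many standard algorithms, whereas our theorems concern two specific ones, which need truncated SVDs of $X-\eta\nabla f(X)$.
\end{remark}

\subsection{Global convergence}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Algorithm~\ref{alg:main} never increases $f$.
If a subsequence converges to $\Xb$, then $\Delta_k\to0$.
By~\eqref{eq:decrease} and continuity, $D_{\bar\eta}(\Xb)=0$, so $\chi_r(\Xb)=0$.

If Algorithm~\ref{alg:restart} abandons all runs, the same argument applies to $(\hat X_\ell)$, because each round includes a step with bound $r$ from $\hat X_\ell$.
In both cases the sequence stays in the initial sublevel set.

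A run that is never abandoned converges, since $\sum_k\omega_k<\infty$.
Its limit is stationary by the first paragraph if $j=r$, and has zero gradient if $j<r$.
\end{proof}

\subsection{Rapid decay of the cost}

We first obtain a rate that is weaker than linear but faster than any polynomial.
Under $\QG_j$, it comes from the probes.
We write $\delta_k=\delta(X_k)$.

\begin{lemma}\label{lem:probe}
Suppose $\QG_j$ holds at $\Xb$, and run Algorithm~\ref{alg:main} with bound $j$ and probes.
If $X_k$ is close enough to $\Xb$ and $\delta_k>0$, then $\delta_{k+1}\le\frac34\delta_k$ with probability at least $c/\log^2(1/\delta_k)$, conditionally on the past.
\end{lemma}
\begin{proof}
Let $X^*\in\mathcal S_j$ be nearest to $X_k$.
Write $X^*-X_k=dA$ with $d>0$, $\|A\|=1$ and $\rank A\le2j$.
With $L$ from Lemma~\ref{lem:upper}, we have $\mu d^2\le\delta_k\le Ld^2$.
Fix $\beta\in(0,1]$ with $8L\beta^2\le\mu$.

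Suppose $\|R_k-dA\|\le\beta d$.
Then $\|W_k-X^*\|\le2\beta d$ by~\eqref{eq:proj}.
For small $d$, this gives
\[
  \delta(W_k)\le4L\beta^2d^2\le\delta_k/2\qquad\text{and}\qquad\|W_k-X_k\|^{5/2}\le(3d)^{5/2}\le\delta_k/2.
\]
So $\delta(Z_k)\le\delta_k/2$ after the probe, and~\eqref{eq:decrease} gives $\delta_{k+1}\le\frac34\delta_k$.

Let $t=\log(1/d)$. For small $d$ we have $1\le t\le\log(1/\delta_k)$.
The bound $\|R_k-dA\|\le\beta d$ holds when the two independent events
\[
  \|G_k^{}\tilde G_k^\top-A\|\le\beta/2\qquad\text{and}\qquad t\le1/u_k\le t+\beta/2
\]
occur.
The second has probability at least $\beta/(4t^2)$.
For the first, cover the unit-norm matrices of rank at most $2j$ by finitely many balls of radius $\beta/4$ centered at such matrices.
Each ball contains $G_k^{}\tilde G_k^\top$ with positive probability.
This gives a lower bound independent of $A$.
\end{proof}

\begin{proposition}\label{prop:decay}
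Run Algorithm~\ref{alg:main} with bound $j$.
Suppose that \textup{(a)} $\PL_j$ holds at $\Xb$, or \textup{(b)} $\QG_j$ holds at $\Xb$ and probes are used.
For each $\rho>0$, there is an open neighborhood $\mathcal U$ of $\Xb$ in $\bd j$, on which $\delta\ge0$, with the following property.
For any $k$, if $X_k\in\mathcal U$ then
\begin{equation}\label{eq:decay}
  \|X_{k+i}-\Xb\|\le\rho\quad\text{and}\quad\delta_{k+i}\le\rho\,\omega_i^3\qquad\text{for all $i\ge0$ such that $\delta_{k+i}\ge0$.}
\end{equation}
This holds surely in case \textup{(a)}, and with conditional probability at least $\frac12$ in case \textup{(b)}.
\end{proposition}
\begin{proof}
No estimate below involves $\tau_k$, so we may index as if $k=0$.
Let $\mathcal B$ be the closed ball of radius $\rho$ around $\Xb$ in $\bd j$.
Decrease $\rho$ so that $\rho<1$, that $0\le\delta\le\frac12$ on $\mathcal B$, and that $\PL_j$ or Lemma~\ref{lem:probe} applies on $\mathcal B$.
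Choose $\kappa\in(0,\rho]$ with $2\kappa^{1/3}\sum_i\omega_i\le\rho/2$, and set $\varepsilon_i=\kappa\omega_i^3$.
We show that, if $\delta_0\le\kappa$ is small enough, then with the stated probability
\begin{equation}\label{eq:event}
  X_0,\dots,X_i\in\mathcal B\quad\Longrightarrow\quad\delta_i\le\varepsilon_i\qquad\text{for all }i.
\end{equation}
In case (a), the premise and~\eqref{eq:decrease} give $\delta_i\le(1-c)^i\delta_0$, which suffices.

In case (b), fix $i\ge1$.
Let $V_l=\delta_l$ if $X_0,\dots,X_l\in\mathcal B$ and $\delta_l>\varepsilon_i$, and let $V_l=0$ otherwise.
Then $0\le V_{l+1}\le V_l$.
Since $\log^2(1/\varepsilon_i)\le C\sqrt i$, Lemma~\ref{lem:probe} gives $\mathbb E V_{l+1}\le(1-c/\sqrt i)\,\mathbb EV_l$.
By Markov's inequality,
\[
  \mathbb P(V_i>0)\le\mathbb EV_i/\varepsilon_i\le(\delta_0/\kappa)\exp\big(3i^{1/4}-c\sqrt i\big).
\]
For small $\delta_0$, these probabilities sum to at most $\frac12$, which proves~\eqref{eq:event}.

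Choose $\mathcal U$ within distance $\rho/2$ of $\Xb$, and such that $\delta$ is this small on $\mathcal U$.
Assume~\eqref{eq:event}.
If $\delta_i\ge0$ and $X_0,\dots,X_{i-1}\in\mathcal B$, then $\Delta_l\le\delta_l\le\varepsilon_l$ for all $l<i$.
By~\eqref{eq:steps}, $\|X_i-X_0\|\le\rho/2$, so $X_i\in\mathcal B$.
Induction gives~\eqref{eq:decay}.
\end{proof}

\subsection{From rapid decay to quadratic convergence}

This part is deterministic, and we assume that $\nabla^2f$ is locally Lipschitz.
We begin with a single Newton step.
It need not reduce the distance to $\Xb$, but it brings the cost down to the fourth power of that distance.

\begin{lemma}\label{lem:newton}
Let $\Xb$ have rank $s$ and satisfy~\eqref{eq:key}.
There are $c,C>0$ with the following property.
If $Y\in\fx s$, $0<\tau\le c$ and $e=\|Y-\Xb\|\le c\tau$, then $Y^+=\Pi_s\big(Y+\mathrm{CG}(\nabla^2f_s(Y),\nabla f_s(Y),\tau)\big)$ has rank $s$, and
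\begin{gather}
  \|Y^+-\Xb\|\le Ce,\qquad\delta(Y^+)\le Ce^4,\label{eq:n1}\\
  \|Y^+-Y\|\le C\sqrt{\delta(Y)}+\frac C\tau\min\big(\sqrt{\delta(Y)},e^2\big).\label{eq:n2}
\end{gather}
\end{lemma}
\begin{proof}
The case $s=0$ is trivial.
Near the zero section of the tangent bundle of $\fx s$, the map $\mathrm R_Y(\xi)=\Pi_s(Y+\xi)$ is a smooth second-order retraction \citep{AM}.
Thus $\hat f=f\circ\mathrm R_Y$ has gradient $b=\nabla f_s(Y)$ and Hessian $H=\nabla^2f_s(Y)$ at $0$.
Uniformly for $Y$ near $\Xb$, the following hold on a small fixed ball of the tangent space:
$\nabla\hat f$ and $\nabla^2\hat f$ are Lipschitz, $\hat f\ge f(\Xb)$, and $\mathrm{DR}_Y$ has a bounded inverse.
Moreover, $\Xb=\mathrm R_Y(v)$ for some $v$ with $\|v\|\le Ce$.

Since $v$ minimizes $\hat f$, we have $\nabla\hat f(v)=0$.
Hence $\|b\|\le Ce$ and $\|b+Hv\|\le Ce^2$.
A gradient step on $\hat f$ from $0$ lowers it by at least a constant times $\|b\|^2$, so also $\|b\|\le C\sqrt{\delta(Y)}$.

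In a smooth orthonormal frame, $H$ is within $Ce$ of $\nabla^2f_s(\Xb)\succeq0$.
So its spectrum lies in $[-Ce,Ce]\cup[\lambda,\infty)$ for a fixed $\lambda>0$, and Lemma~\ref{lem:cg} applies if $c$ is small.
In its notation,
\[
  \|b_0\|\le\|b+Hv\|+\|Hv_0\|\le Ce^2.
\]
Therefore $\xi=\mathrm{CG}(H,b,\tau)$ satisfies
\[
  \|b+H\xi\|\le Ce^2\qquad\text{and}\qquad\|\xi\|\le C\|b\|+C\min(\|b\|,e^2)/\tau\le Ce.
\]
As $\|Y^+-Y\|\le2\|\xi\|$, we obtain~\eqref{eq:n2}, the first part of~\eqref{eq:n1}, and $\rank Y^+=s$.
Finally, $\|\nabla\hat f(\xi)\|\le\|b+H\xi\|+C\|\xi\|^2\le Ce^2$.
So $\|\nabla f_s(Y^+)\|\le Ce^2$, and~\eqref{eq:key} gives $\delta(Y^+)\le Ce^4$.
\end{proof}

We apply this lemma with $\Xb$ equal to the limit of the iterates.
The distance to the limit is at most the remaining path length, which the acceptance tests bound in terms of the cost.
This bound stands in for the growth that $f_s$ may lack.

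\begin{proposition}\label{prop:accel}
Suppose the iterates of Algorithm~\ref{alg:main}, with any rank bound and any probes, converge to a point $\Xb$ that satisfies~\eqref{eq:key}.
If $\delta_k$ decays rapidly, then $e_k=\|X_k-\Xb\|$ satisfies $e_{k+1}\le Ce_k^2$ for all large $k$.
\end{proposition}
\begin{proof}
We have $0\le\Delta_k\le\delta_k$.
If some $\delta_k$ is zero, the sequence is constant from there on by~\eqref{eq:steps}.
So assume all $\delta_k$ are positive, and take $k$ large throughout.
Every positive power of $\delta_k$ is summable, so~\eqref{eq:steps} gives
\begin{equation}\label{eq:crude}
  e_k\le2\sum_{i\ge k}\delta_i^{1/3}\le2\delta_k^{3/10}\sum_{i\ge k}\delta_i^{1/30}\le C\delta_k^{3/10}.
\end{equation}
In particular, $e_k/\tau_k\to0$.
With $s=\rank\Xb$, the first $s$ singular values of $X_k$ stay away from zero, and the others are at most $e_k$.
Hence $s_k=s$.
As $\|Y_k-\Xb\|\le2e_k$, Lemma~\ref{lem:newton} applies and yields
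\[
  \|N_k-X_k\|\le Ce_k\qquad\text{and}\qquad\delta(N_k)\le Ce_k^4\le C\delta_k^{6/5}\le\delta_k/4.
\]
If $N_k$ is rejected, then $\delta(Z_k)=\delta_{k+1}\ge0$.
So the failed test gives the implication
\begin{equation}\label{eq:reject}
  N_k\text{ is rejected}\quad\Longrightarrow\quad\|N_k-X_k\|^3>\delta_k/2-\delta(N_k)\ge\delta_k/4.
\end{equation}

\emph{Newton steps are accepted infinitely often.}
Otherwise, the second bound in~\eqref{eq:steps} eventually applies to every step, and
\[
  e_k\le2\sum_{i\ge k}\delta_i^{2/5}\le2\delta_k^{3/8}\sum_{i\ge k}\delta_i^{1/40}\le C\delta_k^{3/8}.
\]
Then $\|N_k-X_k\|^3\le C\delta_k^{9/8}$, which contradicts~\eqref{eq:reject}.

\emph{Eventually they are all accepted.}
If $N_{k-1}$ is accepted, then $X_k$ has rank $s$, so $Y_k=X_k$.
By~\eqref{eq:n2} and rapid decay,
\[
  \|N_k-X_k\|^3\le C(k+1)^3\delta_k^{3/2}=o(\delta_k).
\]
By~\eqref{eq:reject}, $N_k$ is accepted too.

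\emph{The rate is quadratic.}
We now have $Y_k=X_k$ and $X_{k+1}=N_k$, so $\delta_{k+1}\le Ce_k^4$.
By~\eqref{eq:crude}, $e_{k+1}\le Ce_k^{6/5}\le e_k/2$.
Using~\eqref{eq:n2} again,
\[
  e_k\le2\|X_{k+1}-X_k\|\le C\sqrt{\delta_k}+Ce_k^2/\tau_k.
\]
The last term is $o(e_k)$, so $e_k\le C\sqrt{\delta_k}$.
Therefore $e_{k+1}\le C\sqrt{\delta_{k+1}}\le Ce_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Let $\mathcal Q$ be the set of local minimizers where $\PL_r$ holds in part (a), or where $\QG_r$ holds in part (b).
For $A\in\mathcal Q$, let $\mathcal U_A$ be the neighborhood from Proposition~\ref{prop:decay} with $\rho=1$.
Let $\mathcal E_A$ be the event that $\max(f(X_k)-f(A),0)$ decays rapidly.

In part (a), $\mathcal E_A$ occurs as soon as an iterate enters $\mathcal U_A$.
In part (b), the conditional probability of $\mathcal E_A$ given the first $k$ iterations is at least $\frac12$ whenever $X_k\in\mathcal U_A$.
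By L\'evy's zero--one law, these conditional probabilities converge almost surely to the indicator of $\mathcal E_A$.
So, almost surely, $\mathcal E_A$ occurs if $\mathcal U_A$ is visited infinitely often.
Countably many sets $\mathcal U_A$ cover $\mathcal Q$, and we discard the union of their null events.

Now let $\Xb\in\mathcal Q$ be an accumulation point, and pick a set $\mathcal U_A$ of this cover that contains it.
Then $\mathcal E_A$ occurs, and $f(X_k)\ge f(\Xb)\ge f(A)$.
Thus $f(X_k)-f(\Xb)$ decays rapidly.
By~\eqref{eq:steps} the steps are summable, so $X_k\to\Xb$.
In both parts $\QG_r$ holds at $\Xb$, by Proposition~\ref{prop:compare}.
Lemma~\ref{lem:key} gives~\eqref{eq:key}, and Proposition~\ref{prop:accel} gives the rate.
\end{proof}

\subsection{Growth at a lower rank}

It remains to check that Algorithm~\ref{alg:restart} keeps a run that starts near a good minimizer.

\begin{lemma}\label{lem:survive}
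Let $\Xb$ be a local minimizer of~\eqref{eq:P}, and assume case \textup{(a)} or \textup{(b)} of Proposition~\ref{prop:decay} for some $j\le r$.
There is an open neighborhood $\mathcal V$ of $\Xb$ in $\bd r$, on which $\delta\ge0$, with the following property.
A run with bound $j$ launched from $\hat X_\ell\in\mathcal V$ either produces an iterate with $\delta<0$, or is never abandoned and satisfies $\delta_k\to0$.
This holds surely in case \textup{(a)}, and with conditional probability at least $\frac12$ in case \textup{(b)}.
\end{lemma}
\begin{proof}
If $j<r$, the points of $\mathcal S_j$ near $\Xb$ are local minimizers of~\eqref{eq:P} of rank less than $r$, so $\nabla f$ vanishes at them.
Then $\QG_j$ gives
\[
  \|\nabla f(X)\|\le C\dist(X,\mathcal S_j)\le C\sqrt{\delta(X)}\qquad\text{for $X\in\bd j$ near $\Xb$.}
\]
Take $\mathcal U$ from Proposition~\ref{prop:decay} for a small $\rho$.
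By~\eqref{eq:proj}, we can choose $\mathcal V$ so that $\delta\ge0$ on $\mathcal V$ and $\Pi_j(\mathcal V)\subseteq\mathcal U$.
If~\eqref{eq:decay} holds from $X_0$ and $\delta_{k+1}\ge0$, then
\[
  \|X_{k+1}-X_k\|\le2\rho^{1/3}\omega_k\qquad\text{and}\qquad f(X_k)-f(\hat X_\ell)\le\delta_k\le\rho\,\omega_k^3.
\]
If $j<r$, then also $\|\nabla f(X_k)\|\le C\rho^{1/2}\omega_k^{3/2}$.
For small $\rho$, all the tests at step $k$ are passed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\mathcal Q$ be the set of local minimizers that satisfy the hypothesis of the part being proved.
Cover it by countably many neighborhoods $\mathcal V$ from Lemma~\ref{lem:survive}.
A round that starts in $\mathcal V$ is the last to do so, surely in part (a) and with conditional probability at least $\frac12$ in part (b).
Indeed, by the lemma, either the round never ends, or it lowers the cost below every value of $f$ on $\mathcal V$.
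So only finitely many rounds start in each $\mathcal V$, surely or almost surely.

Suppose the sequence accumulates at $\Xb\in\mathcal Q$.
By the above, it is not $(\hat X_\ell)$, so it is a run that is never abandoned.
That run converges to $\Xb$, with $\|X_k-\Xb\|\le\sum_{i\ge k}\omega_i$.
Since $f$ is locally Lipschitz, $\delta_k$ decays rapidly.
Conclude with Proposition~\ref{prop:compare}, Lemma~\ref{lem:key} and Proposition~\ref{prop:accel}.
\end{proof}

\section{Matrix completion and sensing}\label{sec:completion}

Let $\mathcal A\colon\R^{m\times n}\to\R^p$ be any linear map, let $X^*$ have rank $s\le r$, and set
\[
  f(X)=\tfrac12\|\mathcal A(X-X^*)\|^2.
\]
For matrix completion, $\mathcal A$ extracts the observed entries.
If $s<r$ and the entry $(a,b)$ is unobserved, then every $X^*+tE_{ab}$ is a minimizer, so (MB) fails at a generic $X^*$.

Call $X^*$ \emph{regular} if the rank of $\mathcal A$ restricted to $\mathrm T_X\fx s$, as a function of $X\in\fx s$, is maximal at $X^*$.
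Almost every $X^*\in\fx s$ is regular.
Indeed, $(U,V)\mapsto UV^\top$ is a submersion from the full-rank pairs onto $\fx s$, and the differential of the polynomial map $(U,V)\mapsto\mathcal A(UV^\top)$ has maximal rank outside a proper algebraic set.

\begin{corollary}
Every regular $X^*$ has a neighborhood with the following property.
If some $\hat X_\ell$ lies in it, then the sequence of Algorithm~\ref{alg:restart}, with or without probes, converges Q-quadratically to a matrix $X_\infty$ with $\mathcal A X_\infty=\mathcal AX^*$ and $\rank X_\infty\le s$.
In particular, $X_\infty=X^*$ if the data determine $X^*$ among matrices of rank at most $s$.
\end{corollary}
\begin{proof}
The restriction of $\mathcal A$ to $\fx s$ has constant rank near $X^*$.
So the zeros of $f_s$ locally form a manifold whose tangent space at $X^*$ is $\ker\mathcal A\cap\mathrm T_{X^*}\fx s$.
This is the kernel of $\nabla^2f_s(X^*)$, whose quadratic form is $\|\mathcal A\dot X\|^2$.
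Thus $f_s$ has the usual Morse--Bott property, which implies \PL{} for $\mathrm C^2$ functions on manifolds \citep{RBfour}.
As $\bd s$ and $\fx s$ coincide near $X^*$, $\PL_s$ holds.

Here $\delta=f\ge0$.
By Lemma~\ref{lem:survive}, the run with bound $s$, if it is reached, is never abandoned and drives $f$ to zero.
If instead a run with bound $j<s$ is never abandoned, its limit has zero gradient, hence zero cost by convexity.
In both cases the limit $X_\infty$ is a global minimizer of rank at most $s$, and the step test makes the cost decay rapidly.
Apply Lemma~\ref{lem:key}(ii) and Proposition~\ref{prop:accel} at $X_\infty$.
\end{proof}

\section{Perspectives}

Three questions remain open.
\begin{itemize}
\item Under quadratic growth alone we rely on random probes. Can a deterministic method with a bounded amount of work per iteration achieve the same rate?
\item Example~\ref{ex:noloja} has $m<n$. If $m\ge n$, does $\PL_r$ imply a \L ojasiewicz inequality for $g$ with some exponent less than one?
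\item We chose $\tau_k$ and $\omega_k$ to keep the proofs short, and we have not tested the methods numerically. Can adaptive choices give a quadratic phase whose start is uniform around a minimizer?
\end{itemize}

\end{document}
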